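# How Much Label Noise Can a Row-Sparse Model Remove?

Claude

*Autonomous unpublished manuscript*

***Abstract*—** The LNSI model of Wei *et al.* splits a noisy label matrix into a linear image of the features and an error matrix penalized by the ℓ₂,₁ norm. The errors are assumed to occupy few rows, yet the model is tested with 60% of the labels wrong. This article asks how much uniform label noise such a model can remove exactly, and how the classes should be encoded for this purpose. With the one-versus-the-rest code of LNSI, the removable fraction is below 2 − √2 ≈ 58.6%, for all features and all tradeoff parameters. This code is the worst of those that treat all classes alike. Over all codes in all dimensions, the supremum of the recovery threshold is (3 − √3)/2 ≈ 63.4%. We determine the optimum for every even number of classes and approach it with an explicit code in the plane, so rank two suffices. Finally, if the ratio of the largest to the smallest codeword distance is at most Δ, the best threshold falls short of (3 − √3)/2 by exp(−Θ(√log Δ)).

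***Index Terms*—** Exact recovery, geometric median, label coding, label noise, side information.

## I. Introduction

Incorrect training labels can be regarded as corrupted rows of a label matrix. Wei *et al.* [1] develop this view into "label noise handling via side information" (LNSI). They write the observed labels as $Y=XZ+E$, where $X$ contains the features, and penalize the sum $\|E\|_{2,1}$ of the Euclidean lengths of the rows of $E$. They motivate the model by exact recovery results for robust principal component analysis [2], and they analyze its convergence and generalization.

However, their experiments include a noise rate of 60%, at which $E$ is far from row-sparse. Recovery at this rate requires the errors to cancel each other. Every error is a difference of two class codewords, so the amount of cancellation is determined by the code. LNSI uses the $\pm1$ one-versus-the-rest code, but the same program can be run with any code. We therefore ask which code removes the most noise.

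We first show that each code has a sharp recovery threshold. Our answer for $c$ classes then has three parts.

1) The one-versus-the-rest code has threshold below $2-\sqrt2$. It never yields the exact decomposition at 60% noise (Theorem 5).
2) No code has threshold above $\big(1+\sqrt{(c+1)/(3(c-1))}\big)^{-1}$. This bound is sharp exactly when $c$ is even, and planar codes then approach it (Theorem 6). It exceeds 60% for $c\ge8$.
3) To come within $g$ of the limiting value $(3-\sqrt3)/2$, a ratio of $\exp(\Theta(\log^2(1/g)))$ between codeword distances is necessary and sufficient (Theorem 8).

These results concern exact recovery of the decomposition. An inexact solution can still classify well after rounding, so they do not contradict the accuracies in [1].

## II. Related Work

This section places the question among earlier results and credits the techniques that we borrow.

### A. Recovery From Dense Errors

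The geometric median tolerates arbitrary contamination only up to one half [3]. Bako and Ohlsson [4] characterize the minimizers of sum-of-norms regression for a given error pattern. Rates above one half are possible for centered errors, as shown by Wright and Ma [5] for the $\ell_1$ norm and by Yalcin *et al.* [6] for sums of Euclidean norms. Label errors fall between these cases: they are random, but no code centers them for every class. Theorem 6 determines how nearly they can be centered.

Our threshold formula is the classical criterion for a data point to be a weighted geometric median [7]. Its finite-sample version uses a dual certificate supported partly on a random set of clean observations, as in [8]. The main new results are the optimization over codes and its stability, for which we know of no earlier treatment.

### B. Label Coding

Simplex codes [9], low-coherence codes [10], and low-dimensional polytope codes [11] have been analyzed in terms of calibration and excess risk. In those works, lowering the dimension sacrifices some consistency. For the exact recovery studied here, the plane is better than the simplex.

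Other losses, such as the absolute error on probability vectors, tolerate uniform noise up to $(c-1)/c$ [12]. Our limits apply to the row-sparse penalty, and Section V-E extends them to all differentiable row norms.

### C. Sums of Unit Vectors

The vectors $F_j/c$ defined below are the spatial ranks of multivariate statistics [13]. Theorem 6 thus also bounds the largest spatial rank in a sample from below, sharply for even sample sizes. Symmetrizing a squared kernel sum over triangles is Melnikov's idea [14], which also appears in many-particle Hardy inequalities [15]. Deducing closeness to a line from a small triangle average follows the spirit of Léger [16].

## III. Preliminaries

Write $|\cdot|$ for the Euclidean norm. Let $u(x,w)=(x-w)/|x-w|$, with $u(x,x)=0$. We will use the elementary inequality

$$\left|\frac a{|a|}-\frac b{|b|}\right|\le\frac{2|a-b|}{|a|}.\tag{1}$$

A *code* is a set $V=\{v_1,\dots,v_c\}\subset\mathbb R^r$ of $c\ge2$ distinct points. Define

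$$F_j=\sum_k u(v_j,v_k),\qquad R(V)=\max_j|F_j|,\qquad \zeta(V)=\frac{c-1}{c-1+R(V)}.\tag{2}$$

The *spread* $\Delta(V)$ is the largest distance between codewords divided by the smallest. The quantities $R$, $\zeta$, and $\Delta$ are invariant under similarities. Since $R(V)\le c-1$, we have $\zeta(V)\ge1/2$.

For three distinct points, let $\tau$ be the sum of the cosines of their three angles, minus one. Put $\tau=0$ if two of the points coincide. Collinear triples have $\tau=0$. For a proper triangle, Carnot's identity says that $\tau$ is the inradius divided by the circumradius. With side lengths $\ell_1,\ell_2,\ell_3$ and semiperimeter $s$, this reads

$$\tau=\frac{4\,\mathrm{area}^2}{s\,\ell_1\ell_2\ell_3}.\tag{3}$$

Euler's inequality gives $\tau\le1/2$, with equality only for equilateral triangles.

*Lemma 1:* For every set $C$ of $N$ points,

$$\sum_{x\in C}\Big|\sum_{w\in C}u(x,w)\Big|^2=\frac{N(N^2-1)}3+2\sum_{\{x,y,w\}\subset C}\tau(x,y,w).\tag{4}$$

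*Proof:* Expand the squares. The diagonal terms contribute $N(N-1)$, and each unordered triple contributes $2(1+\tau)$. Finally, $N(N-1)+2\binom N3=N(N^2-1)/3$. □

*Lemma 2 [17], [18]:*

1) Suppose independent positive semidefinite matrices of order at most $n$ have norm at most $h$, and their sum $M$ has mean $\varepsilon I$. Then $\Pr(\lambda_{\min}(M)\le\varepsilon/2)\le ne^{-\varepsilon/(8h)}$.
2) If $\xi_k$ are independent centered Euclidean vectors with $|\xi_k|\le b_k$, then $\Pr(|\sum_k\xi_k|\ge t)\le2\exp(-t^2/(2\sum_kb_k^2))$.

## IV. LNSI With a Planar Code

Section IV-A states the model for a general code, and Section IV-B constructs the code that we propose.

### A. Model

Let $X\in\mathbb R^{n\times d}$ be the feature matrix, and let $y_1,\dots,y_n$ be the true classes, with every class present. Under *uniform noise of rate* $\zeta$, each label is independently replaced, with probability $\zeta$, by a uniformly chosen wrong label. Denote the observed labels by $\tilde y_i$.

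Given a code $V\subset[-1,1]^r$, let $T$ and $Y$ have rows $v_{y_i}$ and $v_{\tilde y_i}$, respectively. The LNSI program [1, eq. (6)] is

$$\min_{Z,E}\ \Omega(Z)+\lambda_3\|E\|_{2,1}\quad\text{s.t. } Y=XZ+E,\quad XZ\in[-1,1]^{n\times r},\tag{5}$$

where

$$\Omega(Z)=\|Z\|_*+\lambda_1\|Z\|_F^2+\lambda_2\operatorname{tr}((XZ)^\top L\,XZ).$$

Here $L$ is a graph Laplacian, $\lambda_1,\lambda_2\ge0$, and $\lambda_3>0$. A minimizer is *exact* if $XZ=T$. In that case, the nonzero rows of $E$ are precisely the mislabeled examples.

The one-versus-the-rest code is $v_j=2e_j-\mathbf 1\in\mathbb R^c$. We call the features *realizable* if the column space of $X$ contains the indicator vector of each class. For $c\ge3$, the matrix $2I-\mathbf1\mathbf1^\top$ is invertible, so this is exactly the premise of [1] that the clean label matrix has the form $XZ$.

### B. Code Construction

Algorithm 1 splits the classes recursively into two groups, at rapidly decreasing scales. Each group carries a vector $S$, which approximates the sum of the unit vectors pointing to it from all outside codewords. The splitting direction is chosen so that both subgroups end up with the same value of $|F_j|$ in the limit $\theta\to0$.

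---

**Algorithm 1** Planar Code $V_\theta$

**Input:** the number of classes $c$ and a scale ratio $0<\theta\le1/3$.

1. Create a root containing all classes, with depth $0$, position $P=0$, and vector $S=0$ in $\mathbb R^2$.
2. For each node with $N\ge2$ classes, depth $l$, and data $(P,S)$:
   - Divide its classes into groups of sizes $N_1=\lceil N/2\rceil$ and $N_2=\lfloor N/2\rfloor$.
   - Choose a unit vector $e$ with $\langle S,e\rangle=(N_1-N_2)/3$. At the root, choose any unit vector.
   - Give the first child the data $(P+\theta^le,\ S+N_2e)$ and the second child $(P-\theta^le,\ S-N_1e)$.

**Output:** the positions of the leaves, multiplied by $2/3$ to lie in $[-1,1]^2$.

---

*Lemma 3:* Algorithm 1 is well defined and produces distinct codewords. Moreover,

$$|R(V_\theta)-R_c|\le3\theta(c-1),\qquad R_c^2=\begin{cases}(c^2-1)/3,&c\text{ even},\\ c(c+1)/3,&c\text{ odd},\end{cases}\tag{6}$$

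and $\Delta(V_\theta)\le3\theta^{1-\lceil\log_2c\rceil}$.

*Proof:* Assign to each node the value $\Psi=|S|^2+(N^2-1)/3$. If $\langle S,e\rangle=(N_1-N_2)/3$, then passing to the first child changes $\Psi$ by

$$\frac{2N_2(N_1-N_2)}3+N_2^2-\frac{2N_1N_2+N_2^2}3=0.$$

The same holds for the second child, by exchanging the indices and reversing $e$.

Both children of the root have $|S|\ge1$. Below them $\Psi$ is conserved while $N$ decreases, so $|S|$ increases. Since $(N_1-N_2)/3\in\{0,1/3\}$, the required unit vector always exists in the plane.

If $c$ is even, $\Psi$ is also conserved at the root. Every leaf $j$ then has $|S_j|^2=(c^2-1)/3$. If $c$ is odd, the two children of the root have $\Psi=c(c-1)/3$ and $\Psi=c(c+1)/3$. In both cases, $\max_j|S_j|=R_c$.

Suppose classes $j$ and $k$ separate at a node of depth $l$ and direction $e$, with $j$ in the first child. Before rescaling,

$$v_j-v_k=2\theta^l(e+z),\qquad |z|\le\frac\theta{1-\theta}\le\frac{3\theta}2\le\frac12.$$

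This proves distinctness and the bound on the spread, since $l\le\lceil\log_2c\rceil-1$. By (1), $|u(v_j,v_k)-e|\le3\theta$. The vector $S_j$ is the sum over $k\ne j$ of these signed splitting directions, so $|F_j-S_j|\le3\theta(c-1)$. □

## V. Theoretical Analyses

We first identify $\zeta(V)$ as the recovery threshold of (5). We then evaluate it for the original code, optimize it, and quantify the cost of approaching the optimum.

### A. Recovery Threshold

Let $Q$ have orthonormal columns spanning the column space of $X$. Denote its rows by $q_i^\top$, and put $h=\max_i|q_i|^2$. For incoherent features, $h=O(d/n)$.

Let $\Gamma$ be a Lipschitz constant of $B\mapsto\Omega(X^+B)$ on $[-1,1]^{n\times r}$ in the Frobenius norm, where $X^+$ is the pseudoinverse. This constant does not depend on the labels.

*Theorem 4:* Suppose the features are realizable and the noise is uniform of rate $\zeta\ne\zeta(V)$. Put $\varepsilon=|1-\zeta/\zeta(V)|$, and let $\lambda_3>4\Gamma\sqrt h/\varepsilon$.

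1) If $\zeta<\zeta(V)$, every minimizer of (5) is exact with probability at least $1-3ne^{-\varepsilon^2/(32h)}$.
2) If $\zeta>\zeta(V)$, no minimizer is exact with probability at least $1-e^{-\varepsilon^2/(8h)}$.

*Proof:* Write $R=R(V)$, which is positive by Lemma 1. Replacing $Z$ by $X^+XZ$ preserves $XZ$ and does not increase $\Omega$. We may therefore minimize

$$\Omega(X^+B)+\lambda_3\|Y-B\|_{2,1}$$

over matrices $B$ in the box whose columns lie in the column space of $X$. Realizability makes $T$ feasible.

1\) Generate the noise in two stages. First, put each index in a set $\mathcal S$ independently with probability $\varepsilon$, and keep these labels. Next, corrupt each remaining label with probability $\zeta(V)$. The resulting rate is $(1-\varepsilon)\zeta(V)=\zeta$.

By Lemma 2, $M=\sum_{i\in\mathcal S}q_iq_i^\top\succeq\varepsilon I/2$, except with probability $ne^{-\varepsilon/(8h)}$. Condition on such a set $\mathcal S$. For $k\notin\mathcal S$, define

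$$\Lambda_k=\begin{cases}u(v_{y_k},v_{\tilde y_k}),&\tilde y_k\ne y_k,\\-F_{y_k}/R,&\tilde y_k=y_k.\end{cases}$$

Each $\Lambda_k$ has length at most one and is a subgradient of $|\cdot-Y_k|$ at $T_k$. These vectors are independent. They are centered because $\zeta(V)/(c-1)=(1-\zeta(V))/R$. For $i\in\mathcal S$, put

$$\Lambda_i=-\sum_{k\notin\mathcal S}(q_i^\top M^{-1}q_k)\Lambda_k.$$

The matrix $\Lambda$ with these rows satisfies $Q^\top\Lambda=0$. The squared coefficients in the last sum add up to at most $|M^{-1}q_i|^2\le4h/\varepsilon^2$. By Lemma 2, $|\Lambda_i|\le1/2$ for all $i\in\mathcal S$, except with probability $2ne^{-\varepsilon^2/(32h)}$.

Let $B=T+H$ be feasible. Then $\langle\Lambda,H\rangle=0$. Since $|H_i|\le\sqrt h\|H\|_F$, we also have

$$\frac\varepsilon2\|H\|_F^2\le\sum_{i\in\mathcal S}|H_i|^2\le\sqrt h\,\|H\|_F\sum_{i\in\mathcal S}|H_i|.$$

Consequently,

$$\|Y-B\|_{2,1}-\|Y-T\|_{2,1}\ge\langle\Lambda,H\rangle+\frac12\sum_{i\in\mathcal S}|H_i|\ge\frac{\varepsilon}{4\sqrt h}\|H\|_F.$$

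The regularizer decreases by at most $\Gamma\|H\|_F$, so $T$ is the unique minimizer.

2\) Choose $j$ with $|F_j|=R$, and let $n_j$ be the size of class $j$. Its normalized indicator lies in the column space of $Q$, so $n_j\ge1/h$.

Move all rows of this class in the direction $-F_j/R$. Small moves are feasible, because $-F_j$ is a positive combination of the vectors $v_k-v_j$. The right derivative of $\|Y-B\|_{2,1}$ at $T$ is a sum of $n_j$ independent variables in $[-1,1]$, each with mean

$$1-\zeta-\frac{\zeta R}{c-1}=-\varepsilon.$$

By Hoeffding's inequality, this sum is at most $-n_j\varepsilon/2$, except with probability $e^{-n_j\varepsilon^2/8}\le e^{-\varepsilon^2/(8h)}$. The right derivative of the whole objective is then at most $\Gamma\sqrt{n_j}-\lambda_3n_j\varepsilon/2<0$. □

### B. The One-Versus-the-Rest Code

For the original code, the negative statement needs no assumption on the features, the parameters, or the noise.

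*Theorem 5:* The one-versus-the-rest code has threshold

$$\zeta_c^{\rm ovr}=\left(1+\sqrt{\frac c{2(c-1)}}\right)^{-1}<2-\sqrt2.$$

With this code, if more than $n\zeta_c^{\rm ovr}$ labels are wrong, then no minimizer of (5) is exact, for any $X$, $L$, $\lambda_1,\lambda_2\ge0$, and $\lambda_3>0$.

Furthermore, every code with $|F_1|=\dots=|F_c|$ has $\zeta(V)\ge\zeta_c^{\rm ovr}$, with equality only for regular simplices.

*Proof:* If the lengths $|F_j|$ are equal, then (4) and $\tau\le1/2$ give $R^2\le c(c-1)/2$. Equality holds exactly when all triangles are equilateral. This proves the formula and the last assertion.

Now suppose a minimizer has $XZ=T$, and let $k$ labels be wrong. For $0\le t\le1$, put

$$M_t=(1-t)I+t\,\mathbf1\mathbf1^\top/c.$$

This matrix has spectral norm at most one, so $\Omega(ZM_t)\le\Omega(Z)$ term by term. Multiplication by $M_t$ moves each codeword toward the centroid of the code, and hence preserves feasibility.

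All rows move with the same speed $s>0$, and a row of class $j$ moves in the direction $-F_j/R$. The residual length of a clean row grows at rate $s$. By symmetry, that of each corrupted row initially decreases at rate $sR/(c-1)$. Optimality forces $n-k\ge kR/(c-1)$, that is, $k\le n\zeta_c^{\rm ovr}$. □

### C. The Optimal Threshold

Define

$$\zeta_c^*=\left(1+\sqrt{\frac{c+1}{3(c-1)}}\right)^{-1},\qquad \zeta^*=\lim_{c\to\infty}\zeta_c^*=\frac{3-\sqrt3}2.$$

*Theorem 6:*

1) Every code with $c$ codewords, in any dimension, satisfies $R(V)^2\ge(c^2-1)/3$. Hence $\zeta(V)\le\zeta_c^*<\zeta^*$.
2) As $\theta\to0$, the threshold $\zeta(V_\theta)$ tends to $\zeta_c^*$ for even $c$, and to $\zeta_c^*-O(1/c)$ for odd $c$.
3) For odd $c$, the supremum of $\zeta(V)$ is strictly below $\zeta_c^*$.
4) Every collinear code has threshold $1/2$.

*Proof:* Part 1 follows from (4) and $\tau\ge0$, and part 2 follows from (6). For part 4, an endpoint of the code has $|F_j|=c-1$.

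For part 3, suppose that $R^2\to(c^2-1)/3$ along a sequence of codes. We may assume that they lie in $\mathbb R^{c-1}$, have diameter one, and converge codeword by codeword. By (4), $\tau\to0$ for every triple. The distinct limit points are therefore collinear, and there are at least two of them.

Since $c$ is odd, one of the two extreme limit points attracts $N<c/2$ codewords. For these codewords, $F_j$ equals $(c-N)e+o(1)$ plus the sum of unit vectors within the group, where $e$ is a fixed unit vector. The internal sums average to zero, so Lemma 1 gives

$$\liminf R^2\ge(c-N)^2+\frac{N^2-1}3=\frac{c^2-1}3+\frac{2(c-N)(c-2N)}3.$$

The last term is positive, which is a contradiction. □

### D. The Cost of Near-Optimality

The code $V_\theta$ places some codewords very close together. The next lemma shows that every nearly optimal code must cluster in this way, whatever its dimension.

*Lemma 7:* There is an absolute constant $\eta_0>0$ with the following property. Let $\mu$ be the uniform probability measure on a code $V$, and put

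$$\delta=\frac{R(V)^2}{(c-1)^2}-\frac13,\qquad\eta=\delta^{1/30}.$$

If $\eta\le\eta_0$, then every $A\subset V$ with $\mu(A)\ge\eta$ contains a set $A'$ with

$$\mu(A')\ge\mu(A)/10,\qquad\operatorname{diam}A'\le3\eta\operatorname{diam}A.$$

Near-optimality forces most triangles to be almost degenerate and most lengths $|F_j|$ to be almost equal. The proof, given in the Appendix, shows that three substantial groups along a line cannot satisfy both requirements.

*Theorem 8:* There are absolute constants $C_1,C_2>0$ such that, for all sufficiently large $\Delta$,

$$e^{-C_1\sqrt{\log\Delta}}\le\zeta^*-\sup_{\Delta(V)\le\Delta}\zeta(V)\le e^{-C_2\sqrt{\log\Delta}}.\tag{7}$$

The supremum is over all numbers of classes and all dimensions. Planar codes suffice for the right inequality.

*Proof:* For the right inequality, let $k=\lfloor\sqrt{\log_2\Delta}\rfloor\ge2$, $c=2^k$, and $\theta=2^{-k}$. Lemma 3 gives

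$$\Delta(V_\theta)\le3\cdot2^{k^2-k}\le\Delta,\qquad\zeta(V_\theta)=\zeta^*-O(2^{-k}).$$

For the left inequality, let $g=\zeta^*-\zeta(V)$. We may assume that $g$ is below a small absolute constant. By (2),

$$\frac{R}{c-1}-\frac1{\sqrt3}=\frac{g}{\zeta(V)\zeta^*}\le4g.$$

Together with part 1 of Theorem 6, this yields

$$\frac2{3(c-1)}\le\delta\le8g.\tag{8}$$

Starting from $V$, apply Lemma 7 a total of $K=\lfloor\log_{10}(1/\eta)\rfloor$ times. The final set has mass at least $\eta$ and diameter at most $(3\eta)^K\operatorname{diam}V$. By (8), it contains at least $\eta c\ge\frac23\eta^{-29}\ge2$ points. Therefore,

$$\log\Delta(V)\ge K\log\frac1{3\eta}\ge a\log^2\frac1\delta\ge a\log^2\frac1{8g}$$

for an absolute constant $a>0$. Rearranging proves the claim. □

In particular, coming within $O(1/c)$ of the optimum for $c$ classes requires spread $c^{\Omega(\log c)}$. Algorithm 1 with $\theta=1/c$ achieves this accuracy with spread $c^{O(\log c)}$.

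### E. Other Row Norms

Replacing the Euclidean norm by another differentiable norm gains little. For a norm $\|\cdot\|$ and a code, call a rate $\zeta$ *tolerable* if each $v_j$ minimizes its expected row penalty

$$z\mapsto(1-\zeta)\|z-v_j\|+\frac\zeta{c-1}\sum_{k\ne j}\|z-v_k\|.$$

*Proposition 9:* If the norm is differentiable away from zero, every tolerable rate is at most $(2c-2)/(3c-2)<2/3$. For even $c$, this bound is approached by $\ell_p$ norms on the plane.

*Proof:* Let $F_j$ now be the sum over $k\ne j$ of the gradients of the norm at $v_j-v_k$, and let $R$ be the largest dual norm of an $F_j$. The subgradient condition shows that $\zeta$ is tolerable exactly when $\zeta\le(c-1)/(c-1+R)$.

Put $W=\sum_{j<k}\|v_j-v_k\|$, and choose $l$ with $\sum_j\|v_j-v_l\|\le2W/c$. The gradient is odd and satisfies Euler's identity, so

$$W=\sum_j\langle F_j,v_j-v_l\rangle\le2RW/c.$$

Thus $R\ge c/2$, which proves the bound.

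For sharpness, take the points $(\pm1,\theta k)$, $1\le k\le c/2$, in $\ell_p$ with $p>1$. As $\theta\to0$, each $F_j$ tends to a vector $(\pm c/2,b)$ with $|b|<c/2$. Its dual norm tends to $c/2$ as $p\downarrow1$. □

## VI. Numerical Comparison

Table I evaluates the thresholds for the class counts of the four practical data sets in [1]. It also includes the regular $c$-gon, whose spread is only $O(c)$ and for which

$$R=\sum_{k=1}^{c-1}\sin\frac{\pi k}c=\cot\frac\pi{2c}.$$

The entries are values of the formulas above, and no classifiers were trained.

**TABLE I.** Exact-Recovery Thresholds

| $c$ | One-versus-the-rest | Regular polygon | Supremum over codes |
|---|---|---|---|
| 10 (*MNIST*, *CIFAR-10*) | 0.573 | 0.588 | 0.610 |
| 20 (*COIL20*) | 0.580 | 0.599 | 0.622 |
| 26 (*ISOLET*) | 0.581 | 0.602 | 0.625 |
| $c\to\infty$ | $2-\sqrt2$ | $\pi/(\pi+2)$ | $(3-\sqrt3)/2$ |

In every row, 60% lies above the threshold of the original code and below that of a suitable planar code. For 26 classes, the regular polygon is already enough.

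## VII. Conclusion

The amount of uniform noise that LNSI can remove exactly depends on how the classes are encoded. The regular simplex is the worst code that treats all classes alike. A recursive planar code approaches the universal limit $(3-\sqrt3)/2$, and the logarithm of its spread has the smallest possible order.

The positive results assume realizable features and uniform noise. We have not determined the constant in the exponent of (7), and for odd $c$ we have determined the optimal threshold only up to $O(1/c)$.

## Appendix: Proof of Lemma 7

All expectations are with respect to $\mu$ and its products. All implied constants are absolute, and $\eta$ is sufficiently small. Put

$$f(x)=\mathbb E_wu(x,w),\qquad\rho=\frac{1-c^{-2}}3+\delta.$$

On $V$, we have $|f|^2\le(1/3+\delta)(1-1/c)^2\le\rho$. Lemma 1 gives $\mathbb E|f|^2=(1-c^{-2}+\mathbb E\tau)/3$. Hence,

$$\mathbb E\tau\le3\delta,\qquad\rho-|f|^2\ge0,\qquad\mathbb E(\rho-|f|^2)\le\delta.\tag{9}$$

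Part 1 of Theorem 6 also gives $1/c=O(\delta)$.

Suppose the lemma fails for a set $A$ of mass $p\ge\eta$. Rescale so that $\operatorname{diam}A=1$. Then

$$\text{every subset of }A\text{ of diameter at most }3\eta\text{ has mass below }p/10.\tag{10}$$

*Step 1: Finding a line.* By (10), the pairs in $A\times A$ at distance at least $\eta$ have mass at least $0.9p^2\ge\eta^2/2$. By (9), one such pair $(x_0,y_0)$ satisfies

$$\mathbb E_w\tau(x_0,y_0,w)\le6\delta/\eta^2.$$

Translate so that $x_0=0$, and put

$$e=\frac{y_0}{|y_0|},\qquad t(w)=\langle w,e\rangle,\qquad b(w)=|w-t(w)e|,\qquad\omega(w)=\frac{b(w)}{(1+|w|)^2}.$$

The triangle $(0,y_0,w)$ has area $|y_0|b(w)/2$. Its semiperimeter and its two sides at $w$ are at most $1+|w|$. Thus (3) gives

$$\tau(0,y_0,w)\ge\frac{\eta\,b(w)^2}{(1+|w|)^3}\ge\eta\,\omega(w)^2,$$

and so $\mathbb E\omega^2\le6\eta^{27}$.

Set $\sigma=\eta^4$, and call $w\in V$ *exceptional* if $\omega(w)>\sigma^3$. By Markov's inequality, the exceptional points have mass at most $6\eta^3$.

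*Step 2: Forming three groups.* Let $A^\circ$ be the nonexceptional part of $A$. It has mass at least $0.99p$, and its points satisfy $b\le4\sigma^3\le\eta$. By (10), the points of $A^\circ$ with $t$ in any interval of length $\eta$ have mass below $p/10$.

Let $\beta_0\le\beta_1\le\beta_2\le\beta_3$ be the minimum, the two terciles, and the maximum of $t$ on $A^\circ$. They lie in $[-1,1]$, and each closed interval $[\beta_{k-1},\beta_k]$ carries at least a third of $A^\circ$. Consequently, the points of $A^\circ$ with

$$\beta_{k-1}+\eta<t<\beta_k-\eta\tag{11}$$

have mass at least $0.33p-0.2p\ge p/10$, for each $k=1,2,3$.

By averaging, choose $t_k\in[\beta_k-\eta/2,\beta_k+\eta/2]$, for $k=0,\dots,3$, such that

$$\mu\{w:|t(w)-t_k|\le\sigma\}\le2\sigma/\eta=2\eta^3.$$

The intervals in (11) are nonempty, so $t_0<t_1<t_2<t_3$. Discard these four slabs and the exceptional points. The discarded mass is at most $14\eta^3$.

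Among the remaining points of $V$, let $G_k$ consist of those with $t_{k-1}<t<t_k$ and $b\le1$, and let $U$ consist of all the others. The points in (11) belong to $G_k$, so

$$m_k:=\mu(G_k)\ge\eta/10.$$

Every $x\in G_k$ has $|x|\le2$, and therefore $b(x)\le9\sigma^3$.

*Step 3: The contribution of $U$ is almost constant.* Let $J=\{te:t_0\le t\le t_3\}$. For $w\in U$ and $z\in J$,

$$|z-w|\ge\max\{\sigma,|w|-2\}\ge\sigma(1+|w|)/4.$$

Along $J$, it follows that

$$\left|\frac{d}{dt}u(te,w)\right|=\frac{b(w)}{|te-w|^2}\le\frac{16\,\omega(w)}{\sigma^2}\le16\sigma.$$

By (1), replacing $x\in G_k$ by its projection onto $J$ changes $u(x,w)$ by at most $18\sigma^2$. Therefore,

$$u(x,w)=u(t_0e,w)+O(\sigma)\qquad(x\in G_k,\ w\in U).$$

If $x\in G_k$ and $w\in G_l$ with $l\ne k$, their $t$ coordinates differ by at least $2\sigma$. Their transverse components differ by at most $18\sigma^3$. Hence $u(x,w)=\operatorname{sign}(k-l)e+O(\sigma^2)$.

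Combining these estimates with the bound on the discarded mass gives

$$f(x)=S+a_ke+f_k(x)+O(\eta^3)\qquad(x\in G_k),\tag{12}$$

where

$$S=\mathbb E_w[\mathbf1_U(w)u(t_0e,w)],\qquad f_k(x)=\mathbb E_w[\mathbf1_{G_k}(w)u(x,w)],$$

$$a_1=-m_2-m_3,\qquad a_2=m_1-m_3,\qquad a_3=m_1+m_2.$$

The vectors $S$, $a_ke$, and $f_k(x)$ have length at most one.

*Step 4: Comparing the groups.* By antisymmetry, $f_k$ averages to zero on $G_k$. By Lemma 1 and (9), its mean square on $G_k$ is

$$\frac{m_k^2-c^{-2}}3+\frac{\mathbb E[\tau\,\mathbf1_{G_k^3}]}{3m_k}=\frac{m_k^2}3+O(\eta^3).$$

By (9), the mean of $|f|^2$ on $G_k$ lies between $\rho-\delta/m_k$ and $\rho$. Squaring (12) and averaging over $G_k$ therefore gives

$$\psi_k:=2a_k\langle S,e\rangle+a_k^2+\frac{m_k^2}3=\rho-|S|^2+O(\eta^3).\tag{13}$$

On the other hand, $a_{k+1}-a_k=m_k+m_{k+1}$, so

$$\frac{\psi_{k+1}-\psi_k}{m_k+m_{k+1}}=2\langle S,e\rangle+a_k+a_{k+1}+\frac{m_{k+1}-m_k}3.$$

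Subtracting the case $k=1$ from the case $k=2$ yields

$$\frac{\psi_3-\psi_2}{m_2+m_3}-\frac{\psi_2-\psi_1}{m_1+m_2}=\frac43(m_1+m_2+m_3).$$

The left side is $O(\eta^2)$ by (13), while the right side is at least $0.4\eta$. This is impossible for sufficiently small $\eta$. □
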